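\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ladder}{\textsc{Ladder}}
\newcommand{\knockout}{\textsc{Knockout}}

\title{One slot pays for all: The minimax regret of\\ dominant-strategy bandit auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much welfare a pay-per-click auction must lose when it learns click rates from bandit feedback and has to be truthful for every realization of the clicks. For $K$ advertisers, one slot and $T$ rounds, a regret lower bound of order $K^{1/3}T^{2/3}$ has been known since 2009. For $K\ge3$ it requires the auction to be independent of irrelevant alternatives, and Babaioff, Sharma and Slivkins asked whether this assumption can be removed. We prove the bound for every truthful mechanism and match it up to a constant factor. We then show that with $m\le K/2$ identical slots, the minimax regret is $K^{1/3}T^{2/3}+\sqrt{mKT}$ up to logarithmic factors. The best previous upper bound was of order $K^{1/3}(mT)^{2/3}$, which we show to be unimprovable for mechanisms that learn only from displays chosen without regard to the bids. Thus, up to logarithms, the extra regret caused by truthfulness does not grow with the number of slots, and it does not affect the rate at all once $m\ge(T/K)^{1/3}$. Our mechanisms are deterministic, and they charge each click immediately at a price between zero and the bid.
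\end{abstract}

\section{Introduction}

Consider the problem of selling advertisement slots when the click rates are unknown, as formulated by \citet{BSS} and \citet{DK}. There are $K\ge2$ \emph{advertisers} and $m<K$ identical \emph{slots}. Advertiser $i\in[K]=\{1,\dots,K\}$ has a private \emph{value} $v_i\in[0,1]$ per click and submits a \emph{bid} $b_i\in[0,1]$ before the first round. A \emph{click table} $\rho\in\{0,1\}^{T\times K}$ specifies whether each advertisement would be clicked in each round. In round $t=1,\dots,T$, a \emph{mechanism} displays a set $A_t\subseteq[K]$ with $|A_t|\le m$ and observes $\rho_{t,j}$ for $j\in A_t$ only. We write
\[
H_t(b,\rho)=\bigl(A_s,(\rho_{s,j})_{j\in A_s}\bigr)_{s\le t}
\]
for the resulting \emph{history}. The set $A_t=A_t(b,\rho)$ must be a function of $b$ and $H_{t-1}$. The total \emph{payment} $P_i(b,\rho)\in\mathbb{R}$ of advertiser $i$ must be a function of $b$ and $H_T$.

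Let $C_i(b,\rho)=\sum_t\rho_{t,i}\II{i\in A_t}$ be the number of clicks that $i$ receives. When $i$ and the other bids $b_{-i}$ are fixed, we abbreviate the bid vector $(u,b_{-i})$ to $u$. A deterministic mechanism is \emph{truthful} if
\begin{equation}\label{eq:truth}
z\,C_i(z,\rho)-P_i(z,\rho)\ \ge\ z\,C_i(u,\rho)-P_i(u,\rho)
\qquad\text{for all }\rho,\ i,\ b_{-i}\text{ and }u,z\in[0,1].
\end{equation}
A randomized mechanism also uses a seed that is independent of $\rho$, and is jointly measurable in the seed and the bids. We call it truthful if \eqref{eq:truth} holds for every seed, a property also known as \emph{universal} truthfulness.

Performance is evaluated on stochastic clicks: the entries $\rho_{t,j}$ are independent Bernoulli variables with unknown means $\mu_j$. Let $w_j=v_j\mu_j$, and let $w_{(1)}\ge\dots\ge w_{(K)}$ be these numbers in decreasing order. Under truthful bidding, the \emph{regret} on the instance $(v,\mu)$ and the worst-case regret are
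\[
R_T(v,\mu)=\E\Biggl[\sum_{t=1}^T\Biggl(\sum_{r=1}^m w_{(r)}-\sum_{j\in A_t}w_j\Biggr)\Biggr]
\qquad\text{and}\qquad R_T=\sup_{v,\mu}R_T(v,\mu).
\]
We assume $T\ge K$ throughout. Without the constraint \eqref{eq:truth}, this is a bandit problem with multiple plays, whose minimax regret is of order $\sqrt{mKT}$ for $m\le K/2$ \citep{ABL,TopRank}.

Our aim is to find the minimax regret under the constraint. For one slot and two advertisers, \citet{BSS} proved a lower bound of order $T^{2/3}$, and \citet{DK} independently proved an analogous bound for revenue. For $K\ge3$, \citet{BSS} showed that truthfulness forces a structural property called \emph{weak separation}. To deduce a lower bound of order $K^{1/3}T^{2/3}$, they also had to assume \emph{independence of irrelevant alternatives} (IIA): changing one advertiser's bid never moves a display from a second advertiser to a third. They left open whether the bound holds without IIA \citep[Section~1.1]{BSS}. The assumption is substantial, since even an elimination tournament violates it.

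Less is known about several slots. \citet{DGN} derive monotonicity and separation conditions in models with slot-dependent click rates. \citet{GLRT} analyze explore-then-commit mechanisms, whose regret in our setting is $\tO(K^{1/3}(mT)^{2/3})$. A separate line of work only requires \eqref{eq:truth} in expectation over the seed. Under this weaker requirement, \citet{BKS} obtain square-root regret for one slot by combining a monotone allocation rule with rare but very large random rebates. Monotone rules for adversarial clicks are studied in \cite{Mono}. These constructions do not give \eqref{eq:truth} for every seed.

In this paper, we first answer the question of \citet{BSS}: for every $m\le K/2$, each truthful mechanism has regret $\Omega(K^{1/3}T^{2/3})$. The proof needs neither IIA nor their other conditions (scale-freeness, non-degeneracy and normalized payments), and it allows slots to stay empty. For one slot, we match the bound up to a constant. For several slots, one might expect the optimal rate to be $K^{1/3}(mT)^{2/3}$, since there are now $mT$ displays to sell. We show that it is much smaller, by constructing a deterministic truthful mechanism with regret
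\[
\tO\bigl(K^{1/3}T^{2/3}+\sqrt{mKT}\bigr).
\]
This is optimal up to logarithmic factors. We also show that the improvement is only possible for mechanisms that learn from displays that depend on the bids.

Section~\ref{sec:ideas} recalls the usual way of making a bandit auction truthful and explains how we depart from it. Section~\ref{sec:main} relates truthfulness to per-round prices and uses this relation to derive our lower and upper bounds. Section~\ref{sec:disc} lists the questions that remain.

\section{Separated and interleaved exploration}\label{sec:ideas}

The difficulty in designing a truthful bandit auction lies in the payments. By the payment identity of \citet{Myerson} (see also \cite{AT}), the charge to an advertiser depends on the clicks that she would have received with lower bids. With a lower bid, the mechanism might have displayed other advertisements and learned other entries of $\rho$. Those entries are missing from the actual history.

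The standard remedy is to learn only from displays that take place under every bid vector. Following the idea of exploration separation in \cite{BSS}, we say that a mechanism is \emph{separated} if it marks subsets $Q_t\subseteq A_t$ with the following two properties:
\begin{itemize}
\item $Q_t$ is a function of the seed and the earlier marked entries $(\rho_{s,j}:s<t,\ j\in Q_s)$;
\item $A_t$ is a function of the seed, the earlier marked entries and the bids.
\end{itemize}
For example, explore-then-commit displays every advertiser $n$ times, computes empirical click rates $\hmu_j$, and from then on displays the $m$ advertisers with the largest $b_j\hmu_j$. Up to logarithms, its regret is $Kn+mT/\sqrt n$, which is $K^{1/3}(mT)^{2/3}$ for the best $n$.

We instead continue to learn from displays that depend on the bids. The observation behind this is that lowering a single bid moves every other advertiser up by at most one place in a ranking. Hence, to allocate and price $q$ slots according to some estimates, it suffices to know these estimates for the top $q+1$ advertisers. For $q=m$ this is expensive, because the advertiser in place $m+1$ may be much worse than the winners. For $q=m-1$ it is cheap, because the advertiser in place $m$ should be displayed anyway.

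Accordingly, we sell only the last slot using the rough estimates obtained from forced exploration. The two slots before it use refined estimates, the four slots before those use a further refinement, and so on. The samples needed for each refinement are collected by giving a few advertisers optimistic scores in rotation. Giving up some efficiency on the marginal unit in order to price the others is reminiscent of trade reduction in double auctions \citep{McAfee}.

\section{Regret bounds via per-round prices}\label{sec:main}

All our results rest on the relation between truthfulness and the price of a single click. The first lemma says that a truthful mechanism implicitly sets such a price in each round, and that this price can be read off from the history generated by \emph{any higher bid}.

\begin{lemma}\label{lem:price}
Fix a deterministic truthful mechanism, an advertiser $i$, bids $b_{-i}$, a round $t$ and a bid $y\in(0,1]$. There is a real number $\pi_t$, depending on $\rho$ only through $H_{t-1}(y,\rho)$, with the following property. For every $\rho$ and every $x\in[0,y)$ such that $i\notin A_t(x,\rho)$,
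\[
\II{i\in A_t(u,\rho)}=\II{u>\pi_t}\qquad\text{for almost every }u\in[x,y].
\]
\end{lemma}

The proof isolates one round by truncating the click table and flipping one entry, a device from the characterization results of \citet{BSS}.

\begin{proof}
Let $V(u,\rho)=uC_i(u,\rho)-P_i(u,\rho)$. By \eqref{eq:truth}, we have $V(z,\rho)\ge V(u,\rho)+(z-u)C_i(u,\rho)$ for all $u,z$. Hence $C_i(\cdot,\rho)$ is nondecreasing and $V(z,\rho)-V(x,\rho)=\int_x^zC_i(u,\rho)\,du$.

Let $\rho^0$ agree with $\rho$ before round $t$ and be zero from round $t$ on. Let $\rho^1$ be obtained from $\rho^0$ by setting the entry $(t,i)$ to one. Define
\[
a(u)=\II{i\in A_t(u,\rho)},\qquad G(u)=V(u,\rho^1)-V(u,\rho^0),\qquad \pi_t=y-G(y).
\]
Rows $t,\dots,T$ of $\rho^0$ and $\rho^1$ do not depend on $\rho$. Thus $H_{t-1}(y,\rho)$ determines both $H_T(y,\rho^0)$ and $H_T(y,\rho^1)$, and therefore also $\pi_t$.

The three tables lead to the same displays in rounds $1,\dots,t$, so $C_i(u,\rho^1)-C_i(u,\rho^0)=a(u)$. This gives
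\[
G(z)-G(x)=\int_x^za(u)\,du.
\]
If $a(u)=0$, then the flipped entry is not observed under the bid $u$. The two complete histories then coincide, and $G(u)=0$. In particular, $G(x)=0$.

Let $z^*=\sup\{z\in[x,y]:a(z)=0\}$. For every $z$ in this set, $\int_x^za=G(z)-G(x)=0$. Hence $a=0$ almost everywhere on $[x,z^*]$, while $a=1$ on $(z^*,y]$. It follows that $G(y)=y-z^*$, that is, $\pi_t=z^*$.
\end{proof}

In the other direction, we use the familiar critical-bid payment, applied to each round separately.

\begin{lemma}\label{lem:suff}
Suppose that an allocation rule satisfies the following for all $b,\rho,t$ and $i$:
\begin{enumerate}
\item[(i)] the function $u\mapsto\II{i\in A_t((u,b_{-i}),\rho)}$ is nondecreasing on $[0,1]$;
\item[(ii)] its restriction to $[0,b_i]$ is determined by $b$ and $H_{t-1}(b,\rho)$.
\end{enumerate}
For a click in round $t$, charge advertiser $i$ her \emph{critical bid} $c_{t,i}=\inf\{u:i\in A_t((u,b_{-i}),\rho)\}$. Then every charge lies in $[0,b_i]$ and is known at the time of the display, and the mechanism is truthful.
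\end{lemma}

\begin{proof}
If $i\in A_t(b,\rho)$, then $c_{t,i}\in[0,b_i]$, and $c_{t,i}$ is known by (ii). For fixed $\rho$ and $b_{-i}$, the number $c_{t,i}$ does not depend on $b_i$. By (i), bidding $v_i$ wins round $t$ if $v_i>c_{t,i}$ and loses it if $v_i<c_{t,i}$, where $\inf\emptyset=\infty$. Winning the round is worth $\rho_{t,i}(v_i-c_{t,i})$, so this bid maximizes the utility from all rounds simultaneously.
\end{proof}

Our lower bounds also use a standard change-of-measure inequality. Suppose that two vectors of click rates differ only in $\mu_j$, which is $1/2$ under $\Prob$ and $1/2+d$ under $\Prob'$, with $0\le d\le1/3$. Consider a randomized procedure that reads entries of $\rho$ adaptively, and let $O_j$ be the number of entries it reads in column $j$. By the chain rule, the Kullback--Leibler divergence between the two laws of its seed and observations is $-\frac12\log(1-4d^2)\,\E[O_j]\le4d^2\E[O_j]$. Pinsker's inequality then gives
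\begin{equation}\label{eq:pinsker}
\bigl|\E'[f]-\E[f]\bigr|\le d\sqrt{2\,\E[O_j]}
\end{equation}
for every $[0,1]$-valued function $f$ of the seed and observations.

Table~\ref{tab} summarizes the bounds that we derive from these tools.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Earlier bound} & \textbf{This paper}\\
\hline
One slot, lower bound & $\Omega(K^{1/3}T^{2/3})$, with IIA if $K\ge3$ \cite{BSS} & $\Omega(K^{1/3}T^{2/3})$\\
One slot, upper bound & $\tO(K^{1/3}T^{2/3})$ \cite{BSS} & $O(K^{1/3}T^{2/3})$\\
$m$ slots, lower bound & $\Omega(\sqrt{mKT})$ \cite{TopRank} & $\Omega(K^{1/3}T^{2/3}+\sqrt{mKT})$\\
$m$ slots, upper bound & $\tO(K^{1/3}(mT)^{2/3})$ \cite{GLRT} & $\tO(K^{1/3}T^{2/3}+\sqrt{mKT})$\\
\hline
\end{tabular}
\caption{Worst-case regret of truthful mechanisms with $m\le K/2$ identical slots and $T\ge K$.}
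\label{tab}
\end{table}

\subsection{A lower bound for all truthful mechanisms}

A mechanism with small regret must set accurate prices. By Lemma~\ref{lem:price}, it must know these prices even when an advertiser bids so high that the right allocation is obvious. It therefore has to keep displaying all her rivals on an instance where they are clearly inferior. This argument concerns only whether one particular advertiser is displayed. It never asks who is displayed in her place, which is why IIA is not needed.

\begin{theorem}\label{thm:lower}
Consider any truthful mechanism with $m<K$ slots. Let $\Delta\in(0,1/4]$, and let $R>0$ satisfy $R_T\le R\le\Delta T/24$. Then there is an instance with $w_{(m)}-w_{(m+1)}=\Delta$ on which
\begin{equation}\label{eq:gap}
R_T(v,\mu)\ge\frac{\Delta(K-m)T^2}{4608\,R^2}.
\end{equation}
Consequently, every truthful mechanism satisfies
\[
R_T\ge\min\Bigl\{\frac{T}{96},\ \frac{(K-m)^{1/3}T^{2/3}}{27}\Bigr\}.
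\]
\end{theorem}

Inequality \eqref{eq:gap} also removes IIA from the gap-dependent bound of \citet[Theorem~1.6]{BSS}. It shows that worst-case regret $O(T^\gamma)$ with $\gamma<1$ forces regret $\Omega(T^{2-2\gamma})$ on an instance with a constant gap.

\begin{proof}
Let $\eps=8R/T$, so that $\eps\le\Delta/3\le1/12$. Advertiser $1$ has click rate $1$ and a value $u$ that we will vary. All other advertisers have value $1$. Of these, $m-1$ have click rate $1$, and we call the remaining $K-m$ the \emph{rivals}. Under $\Prob_0$, every rival has click rate $1/2$. Under $\Prob_j$, the click rate of rival $j$ is raised to $1/2+4\eps$. Let $\theta$ be the largest click rate of a rival, so that $\theta=1/2$ under $\Prob_0$ and $\theta=1/2+4\eps$ under $\Prob_j$. The law of $\rho$ does not depend on $u$, so we can run the mechanism for all $u$ with the same table and seed.

The optimal welfare per round is $m-1+\max\{u,\theta\}$. A set containing advertiser $1$ has welfare at most $m-1+u$, and a set not containing her has welfare at most $m-1+\theta$. Let $\tau$ be an independent, uniformly distributed round. Since the regret on every instance is at most $R$, each of our measures satisfies
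\begin{equation}\label{eq:mistake}
\begin{aligned}
\Prob\bigl[1\notin A_\tau(u,\rho)\bigr]&\le\frac{\eps}{8(u-\theta)}&&\text{for }u>\theta,\\
\Prob\bigl[1\in A_\tau(u,\rho)\bigr]&\le\frac{\eps}{8(\theta-u)}&&\text{for }u<\theta.
\end{aligned}
\end{equation}

For each seed, apply Lemma~\ref{lem:price} with $i=1$, $x=1/4$ and $y=1/2+\Delta$. Define the events
\[
\mathcal G=\{1\notin A_\tau(x,\rho)\}\qquad\text{and}\qquad\mathcal E=\{\pi_\tau>1/2+2\eps\}.
\]
By \eqref{eq:mistake}, the event $\mathcal G$ fails with probability at most $\eps/2\le1/24$ under each measure.

The interval $[1/2+\eps,1/2+3\eps]$ is contained in $[x,y]$. On $\mathcal G\cap\mathcal E$, advertiser $1$ is therefore not displayed in round $\tau$ for almost every $u\in(1/2+\eps,1/2+2\eps)$. Averaging the first line of \eqref{eq:mistake} over these $u$ gives $\Prob_0[\mathcal G\cap\mathcal E]\le1/8$. On $\mathcal G\cap\mathcal E^c$, she is displayed for almost every $u\in(1/2+2\eps,1/2+3\eps)$. Averaging the second line over these $u$ gives $\Prob_j[\mathcal G\cap\mathcal E^c]\le1/8$. Altogether,
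\[
\Prob_0[\mathcal E]\le\frac16\qquad\text{and}\qquad\Prob_j[\mathcal E]\ge\frac56\quad\text{for every rival }j.
\]

The event $\mathcal E$ is determined by $\tau$, the seed and the history \emph{under the bid $y$}. Let $N_j$ be the number of displays of rival $j$ under that bid. Inequality \eqref{eq:pinsker} with $d=4\eps\le1/3$ gives $2/3\le4\eps\sqrt{2\E_0[N_j]}$, and so
\[
\E_0[N_j]\ge\frac1{72\eps^2}=\frac{T^2}{4608R^2}.
\]
On the instance given by $u=y$ and $\Prob_0$, the $m$ advertisers who are not rivals have $w_k\ge1/2+\Delta$, with equality for advertiser $1$. Every rival has $w_j=1/2$, so each display of a rival costs at least $\Delta$. Summing over the rivals proves \eqref{eq:gap}.

Finally, suppose that $R_T<T/96$. Taking $\Delta=1/4$ and any $R\in(R_T,T/96]$, we obtain $R^3\ge(K-m)T^2/18432$. The second claim follows by letting $R\downarrow R_T$, since $18432<27^3$.
\end{proof}

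\subsection{Auctions with one slot}

For $m=1$, explore-then-commit matches Theorem~\ref{thm:lower} up to a logarithmic factor \citep{BSS}. We remove this factor with a knockout tournament whose matches get longer in later stages. Such schedules are well known in noisy maximum finding and best-arm identification \citep{FRPU,EMM,FOPS}. What we add is that the tournament can be priced from its own history, much like a deferred-acceptance auction \citep{MS}.

For $s\ge0$, divide $[K]$ into consecutive \emph{blocks of order $s$}, each of size $2^s$ except possibly the last. Every advertiser is the \emph{champion} of her block of order $0$. The mechanism \knockout{} runs stages $s=0,\dots,\lceil\log_2K\rceil-1$. In stage $s$, it goes through the blocks of order $s+1$ from left to right. If such a block consists of two blocks of order $s$, their champions are displayed, first the left and then the right, for
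\[
n_s=\bigl\lceil2^{2s/3}(T/K)^{2/3}\bigr\rceil
\]
rounds each. The one with the larger $b_j\hmu_j$ becomes the champion of the combined block, where $\hmu_j$ is her empirical click rate in this match. Ties go to the larger index. A block without a partner passes its champion on. After the last stage, the overall champion is displayed in all remaining rounds. The mechanism stops after round $T$, and clicks are charged at the critical bids.

\begin{theorem}\label{thm:one}
For $m=1$, \knockout{} is truthful and satisfies $R_T\le23K^{1/3}T^{2/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\subsection{Auctions with several slots}

We now carry out the plan of Section~\ref{sec:ideas}. Our mechanism, \ladder{}, takes two ingredients from the single-slot rule NewCB of \citet{BKS}: the rounds used for estimation are assigned to advertisers in advance, and confidence intervals are forced to be nested. The new ingredient is the use of different estimates for different slots, which makes the critical bids observable. The parameters are
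\[
\lambda=2\log K,\qquad S=\lfloor\log_2m\rfloor,\qquad q_s=m+1-2^s,\qquad T_s=\lceil2^{s-S}T\rceil\qquad(0\le s\le S),
\]
and the sample sizes are
\[
n_0=\bigl\lceil\lambda^{1/3}(T/K)^{2/3}\bigr\rceil,\qquad n_{s+1}=\lfloor2^sT_s/K\rfloor\qquad(0\le s<S).
\]
Note that $\lambda\ge1$, $q_0=m$, $q_S\ge1$ and $q_s=q_{s+1}+2^s$.

The mechanism starts with a warm-up of $\lceil Kn_0/m\rceil$ rounds, in each of which it displays the next $m$ advertisers in cyclic order. It then runs phases $s=0,\dots,S$ of lengths $T_s$, stopping after round $T$. In each round $t$ of phase $s$, the next $2^s$ advertisers in cyclic order form the \emph{favored set} $F_t$. This schedule depends on neither the bids nor the clicks.

For every phase $s$ that is reached, we define an interval $I_j^s=[L_j^s,U_j^s]$ for each advertiser $j$. Let $\hmu_j^0$ be the average of $\rho_{t,j}$ over her first $n_0$ warm-up displays. For $s\ge1$, let $\hmu_j^s$ be the average of $\rho_{t,j}$ over the first $n_s$ rounds of phase $s-1$ in which she is favored, \emph{whether or not she is displayed in them}. Set $I_j^{-1}=[0,1]$ and $h_s=\sqrt{\lambda/(2n_s)}$, and let
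\begin{equation}\label{eq:intervals}
L_j^s=\Pi_{I_j^{s-1}}\bigl(\hmu_j^s-h_s\bigr),\qquad U_j^s=\Pi_{I_j^{s-1}}\bigl(\hmu_j^s+h_s\bigr),
\end{equation}
where $\Pi_I$ maps a number to the nearest point of $I$. If $n_s=0$, we set $I_j^s=I_j^{s-1}$ instead. The intervals are functions of $\rho$ alone, and $I_j^s\subseteq I_j^{s-1}$ holds for every $\rho$. Algorithm~\ref{alg} describes how they are used.

\begin{algorithm}[t]
\caption{\ladder{}, round $t$ of phase $s$}\label{alg}
\textbf{Initialization:} $A_t=\emptyset$.\\
\textbf{for} slots $r=1,\dots,m$, \textbf{repeat}
\begin{enumerate}
\item Let the \emph{level} $\ell$ of the slot be the largest $\ell\le s$ with $r\le q_\ell$.
\item For all $j$, set $x_j=U_j^s$ if $\ell=s$ and $j\in F_t$, and set $x_j=L_j^\ell$ otherwise.
\item Add to $A_t$ the advertiser $j\notin A_t$ with the largest $b_jx_j$. Ties go to the larger index.
\end{enumerate}
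Display $A_t$ and charge each click at the critical bid.
\end{algorithm}

In phase $s$, the first $q_s$ slots have level $s$, and exactly $2^\ell$ slots have level $\ell$ for each $\ell<s$. As written, the rule refers to entries of $\rho$ that may never have been observed. The next lemma shows that these entries affect neither the allocation nor the prices. It holds for every click table, including those on which the intervals miss the true click rates.

\begin{lemma}\label{lem:observe}
For all $b,\rho,t,i$ and all $u\in[0,b_i]$, the set $A_t((u,b_{-i}),\rho)$ chosen by \ladder{} can be computed from $b$, $i$, $u$ and $H_{t-1}(b,\rho)$.
\end{lemma}

The case $u=b_i$ shows that \ladder{} can be run with bandit feedback, and the general case is condition (ii) of Lemma~\ref{lem:suff}. The proof, given in Appendix~\ref{app:observe}, provides an explicit implementation. We obtain the following guarantee, which is proved in Appendix~\ref{app:many}.

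\begin{theorem}\label{thm:many}
For every $m<K$, \ladder{} is a deterministic truthful mechanism with
\[
R_T\le21\,(K\log K)^{1/3}T^{2/3}+51\,(\log_2m)\sqrt{mKT\log K}.
\]
\end{theorem}

\subsection{The cost of separating exploration}

Our last theorem shows that the second term in Theorem~\ref{thm:many} is necessary, and that separated mechanisms cannot improve on the rate of explore-then-commit. Its first part is known up to constants and the range of parameters \citep{TopRank}. We include it because the argument in Appendix~\ref{app:sep} yields both parts.

\begin{theorem}\label{thm:sep}
Let $m\le K/2$. Every mechanism has $R_T\ge\sqrt{mKT}/270$. Every separated mechanism has $R_T\ge K^{1/3}(mT)^{2/3}/270$.
\end{theorem}

For large $T$, separation therefore costs a factor of $m^{2/3}$ up to logarithms. When $m\le K/2$ and $T\ge K$, the minimum in Theorem~\ref{thm:lower} is at least $K^{1/3}T^{2/3}/96$. Combining the four theorems gives the minimax regret.

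\begin{corollary}
Let $m\le K/2$ and $T\ge K$, and let $R_T^*$ be the infimum of $R_T$ over all truthful mechanisms. There are absolute constants $c,C>0$ such that
\[
c\,\bigl(K^{1/3}T^{2/3}+\sqrt{mKT}\bigr)\le R_T^*\le C(\log K)^{3/2}\bigl(K^{1/3}T^{2/3}+\sqrt{mKT}\bigr).
\]
For $m=1$, we have $K^{1/3}T^{2/3}/96\le R_T^*\le23K^{1/3}T^{2/3}$. The same bounds hold if the infimum is restricted to deterministic mechanisms that charge between zero and the bid for each click.
\end{corollary}

\section{Discussion}\label{sec:disc}

We have shown that no dominant-strategy bandit auction avoids regret of order $T^{2/3}$, and that this cost only has to be paid for one slot. In particular, when $m\ge(T/K)^{1/3}$, a deterministic truthful mechanism matches the best unconstrained learning algorithm up to logarithmic factors. The lower bound relies on \eqref{eq:truth} holding for every seed. By the results of \citet{BKS}, it does not extend to truthfulness in expectation.

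Our bounds for several slots leave a gap that is polylogarithmic in $K$. The tournament removes the logarithm for $m=1$, but we do not know how to combine it with the nested intervals of \ladder{}.

The identical-slot assumption is used in an essential way: an advertiser reveals the same entry of $\rho$ whichever slot she occupies. If clicks depend on the position, a change of bid can change what is learned about an advertiser even when she is still displayed, and Lemma~\ref{lem:observe} no longer applies. Finally, although \ladder{} is truthful on every click table, its regret analysis needs stationary click rates and concerns welfare. Whether the dependence on $m$ can be improved in the same way for adversarial clicks, or for the revenue objective of \citet{DK}, remains open.

\appendix

\section{The proof of Lemma~\ref{lem:observe}}\label{app:observe}

The claim is trivial during the warm-up, so we only consider rounds that belong to a phase. Fix $b$ and $\rho$. Write $(z,k)\succ(z',j)$ if $z>z'$, or if $z=z'$ and $k>j$. This is the order used in Step~3 of Algorithm~\ref{alg}. We say that $k$ \emph{dominates} $j$ at level $s$ if
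\[
(b_kL_k^s,k)\succ(b_jU_j^s,j).
\]
No advertiser dominates herself. Since the intervals are nested and the bids are nonnegative, domination at level $s$ implies domination at all higher levels. Define the \emph{active sets} by $B^0=[K]$ and
\begin{equation}\label{eq:active}
B^{s+1}=\bigl\{j\in B^s:\ \text{at most $q_{s+1}$ members of $B^s$ dominate $j$ at level $s$}\bigr\}.
\end{equation}
Throughout the proof, domination and the active sets refer to the original bids $b$. We establish three claims.

\paragraph{Claim 1.} \emph{Under the bids $b'=(u,b_{-i})$ with $u\le b_i$, every slot of level $\ell$ goes to a member of $B^\ell$.}

Let $j\notin B^\ell$. Then $j\in B^s\setminus B^{s+1}$ for some $s<\ell$, so at least $q_{s+1}+1\ge q_\ell+1$ advertisers dominate $j$ at level $s$, and hence at level $\ell$. At least $q_\ell$ of them are different from $i$. Let $k$ be one of these, and let $x$ be the coefficient vector of a slot of level $\ell$. We have $b'_k=b_k$, $b'_j\le b_j$, $x_k\ge L_k^\ell$ and $x_j\le U_j^\ell$, and therefore
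\[
(b'_kx_k,k)\succeq(b_kL_k^\ell,k)\succ(b_jU_j^\ell,j)\succeq(b'_jx_j,j).
\]
The slot has a number $r\le q_\ell$, so at most $q_\ell-1$ advertisers have been chosen before it. Some such $k$ is thus still available, and the slot does not go to $j$.

\paragraph{Claim 2.} \emph{Under the bids $b$, in every round $t$ of a phase $s<S$, all members of $B^{s+1}\cap F_t$ are displayed.}

Suppose that $j\in B^{s+1}\cap F_t$ is not displayed. The first $q_s$ slots have level $s$ and use the same vector $x$, in which $x_j=U_j^s$. Each of their $q_s$ winners $k$ satisfies $(b_kx_k,k)\succ(b_jU_j^s,j)$, and belongs to $B^s$ by Claim~1 with $u=b_i$. At most $2^s-1$ of these winners are favored, because $j$ is favored and $|F_t|=2^s$. The others have $x_k=L_k^s$, so they dominate $j$ at level $s$. There are at least $q_s-2^s+1=q_{s+1}+1$ of them, which contradicts \eqref{eq:active}.

\paragraph{Claim 3.} \emph{At the start of phase $s$, the bids $b$ and the history under $b$ determine the sets $B^\ell$ and the intervals $(I_j^\ell)_{j\in B^\ell}$ for all $\ell\le s$.}

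For $s=0$, all the entries needed are observed in the warm-up. Suppose that the claim holds for $s$ and that phase $s+1$ is reached. Then \eqref{eq:active} determines $B^{s+1}$. Let $j\in B^{s+1}$. By Claim~2, every entry used in $\hmu_j^{s+1}$ was observed in phase $s$. The interval $I_j^s$ is known because $B^{s+1}\subseteq B^s$. Hence $I_j^{s+1}$ is known too, which completes the induction.

\medskip
By Claim~1, the outcome of Algorithm~\ref{alg} under the bids $(u,b_{-i})$ does not change if the choice for each slot of level $\ell$ is restricted to $B^\ell$. By Claim~3, this restricted procedure uses only quantities that are determined by $b$, $i$, $u$ and $H_{t-1}(b,\rho)$. \qed

\section{Further proofs}

\subsection{The proof of Theorem~\ref{thm:one}}\label{app:one}

We first verify the conditions of Lemma~\ref{lem:suff}. The rounds reserved for the champion of each block are fixed in advance. For a fixed $\rho$, the champion of a block and her empirical click rate therefore depend only on the bids within that block.

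Consider advertiser $i$. Her opponent at any stage comes from a block that does not contain $i$, so neither the opponent nor the opponent's score depends on $b_i$. Her own empirical click rate at that stage, if she reaches it, is an average of fixed entries of $\rho$. She is displayed in round $t$ exactly when $t$ is reserved for a block containing her and she wins all the matches leading to the championship of that block. Each of these comparisons is monotone in her bid, which gives (i). If she is not displayed in round $t$ with the bid $b_i$, then by (i) she is not displayed with any lower bid. If she is displayed, then all those matches have taken place and their data are in $H_{t-1}$. This gives (ii).

For the regret, let $n=(T/K)^{2/3}\ge1$ and $\kappa=\sum_{s\ge0}2^{-s/3}<4.85$. In stage $s$ we have $2^s<K$, so there are $\lceil K/2^s\rceil\le2K/2^s$ champions. Each is displayed for at most $n_s\le2n2^{2s/3}$ rounds. The tournament thus takes at most $4\kappa Kn$ rounds, each with regret at most one. If it does not finish before round $T$, this already proves the bound.

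Otherwise, consider a stage-$s$ match between $j$ and $k$, and condition on the history before it. The errors $e_j=v_j(\hmu_j-\mu_j)$ and $e_k=v_k(\hmu_k-\mu_k)$ are independent and centered, with variances at most $1/(4n_s)$. The winner has welfare at least $\max\{w_j,w_k\}-|e_j-e_k|$, and $\E|e_j-e_k|\le(2n_s)^{-1/2}$. Applying this to the successive blocks that contain a best advertiser shows that the overall champion $J$ satisfies
\[
w_{(1)}-\E[w_J]\le\sum_s(2n_s)^{-1/2}\le\frac{\kappa}{\sqrt{2n}}.
\]
Hence $R_T\le4\kappa Kn+\kappa T/\sqrt{2n}=\kappa(4+2^{-1/2})K^{1/3}T^{2/3}\le23K^{1/3}T^{2/3}$. \qed

\subsection{The proof of Theorem~\ref{thm:many}}\label{app:many}

Condition (ii) of Lemma~\ref{lem:suff} follows from Lemma~\ref{lem:observe}. Condition (i) is trivial in the warm-up. In a later round, the coefficient vectors $x$ of the slots do not depend on the bids. Suppose that $i$ is not chosen with the bid $u'$, and let $u\le u'$. By induction on the slots, each slot has the same winner under $u$ as under $u'$: that winner is not $i$, and only the score of $i$ has decreased. Thus $i$ is not chosen with the bid $u$ either. This proves (i), and so the mechanism is truthful.

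We turn to the regret, with $b=v$. Define
\[
\eps_0=\sqrt{2\lambda/n_0},\qquad a=4\sqrt{\lambda mK/T},\qquad\eps_\ell=2^{-\ell}a\quad(1\le\ell\le S).
\]
We claim that $I_j^\ell$ has length at most $\eps_\ell$, and that $2h_\ell\le\eps_\ell$ whenever $n_\ell\ge1$. Projections do not increase distances, so the length is at most $2h_\ell$ if $n_\ell\ge1$. For $\ell=0$, we have $2h_0=\eps_0$. For $\ell\ge1$, put $y=2^{\ell-1}T_{\ell-1}/K$. Then $y\ge4^{\ell-1}T/(mK)$, and so $2\sqrt{\lambda/y}\le\eps_\ell$. If $y\ge1$, then $n_\ell=\lfloor y\rfloor\ge y/2$ and $2h_\ell\le2\sqrt{\lambda/y}\le\eps_\ell$. If $y<1$, then $n_\ell=0$ and $\eps_\ell\ge2$, which exceeds the length of any subinterval of $[0,1]$.

Next, we account for intervals that miss the true click rate. Let
\[
D=\max_{j,\ell}\bigl(|\hmu_j^\ell-\mu_j|-h_\ell\bigr)_+,
\]
where $\ell$ ranges over the phases that are reached and have $n_\ell\ge1$. We show by induction that every $I_j^\ell$ contains a point within $D$ of $\mu_j$. This holds for $I_j^{-1}$, and the step is trivial if $n_\ell=0$. Otherwise, choose $z'\in I_j^{\ell-1}$ and $z\in[\hmu_j^\ell-h_\ell,\hmu_j^\ell+h_\ell]$, both within $D$ of $\mu_j$. The projection of $z$ onto $I_j^{\ell-1}$ belongs to $I_j^\ell$ by \eqref{eq:intervals}. It lies between $z$ and $z'$, so it is also within $D$ of $\mu_j$.

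Each $\hmu_j^\ell$ averages a fixed set of $n_\ell$ independent entries of $\rho$. Hoeffding's inequality and $2n_\ell h_\ell^2=\lambda\ge1$ give
\[
\E\bigl(|\hmu_j^\ell-\mu_j|-h_\ell\bigr)_+\le\int_{h_\ell}^\infty2e^{-2n_\ell z^2}dz\le\frac{e^{-\lambda}}{2n_\ell h_\ell}=\frac{h_\ell}{\lambda K^2}\le\frac{\eps_\ell}{2K^2}.
\]
Summing over $j$ and $\ell$ and using $m\le K$, we obtain
\begin{equation}\label{eq:D}
2mT\,\E[D]\le T\sum_{\ell=0}^S\eps_\ell\le T(\eps_0+Sa).
\end{equation}

Now consider slot $r$ in some round, and let $\ell$ be its level. Its coefficients satisfy $|x_j-\mu_j|\le\eps_\ell+D$ for all $j$. Only $r-1$ advertisers have been chosen so far, so some $k$ with $w_k\ge w_{(r)}$ is available. The winner $j$ has $v_jx_j\ge v_kx_k$, and therefore
\[
w_{(r)}-w_j\le2(\eps_\ell+D).
\]
Level $\ell$ is used for at most $mT_\ell$ slots in phase $\ell$, and for $2^\ell$ slots per round afterwards. Since $m<2^{S+1}$ and $m\le T$, we have $mT_\ell\le2^{\ell+1}T+m\le3\cdot2^\ell T$. In total, level $\ell$ is used at most $4\cdot2^\ell T$ times. The warm-up costs at most $Kn_0+m$. Together with \eqref{eq:D}, this gives
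\[
R_T\le Kn_0+m+8T\sum_{\ell=0}^S2^\ell\eps_\ell+T(\eps_0+Sa)=Kn_0+m+9T(\eps_0+Sa).
\]
Let $M=(\lambda K)^{1/3}T^{2/3}$, and note that $M\ge K$. Then $Kn_0+m\le M+2K\le3M$ and $T\eps_0\le\sqrt2M$. Hence
\[
R_T\le16M+36S\sqrt{\lambda mKT},
\]
and substituting $\lambda=2\log K$ and $S\le\log_2m$ completes the proof. \qed

\subsection{The proof of Theorem~\ref{thm:sep}}\label{app:sep}

We first prove a general inequality. Let all values be $1$. Suppose that the allocation depends on $\rho$ only through adaptively chosen entries, and that for every $\mu\in[1/2,1]^K$ the expected number of these entries is at most $N$, where $N\ge K$. We show that
\begin{equation}\label{eq:general}
R_T\ge\frac{mT}{270}\sqrt{\frac KN}.
\end{equation}

Set $\eps=\frac1{10}\sqrt{K/N}\le\frac1{10}$ and $p=m/(4K)\le1/8$. Draw independent Bernoulli variables $Z_1,\dots,Z_K$ with mean $p$, and let $\mu_j=1/2+\eps Z_j$. Write $X=\sum_jZ_j$, and let $\E_j^0$ and $\E_j^1$ denote expectation conditioned on $Z_j=0$ and $Z_j=1$. Let $N_j$ be the number of displays of $j$, and let $O_j$ be the number of entries of column $j$ that the allocation uses.

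The optimal welfare per round is $m/2+\eps\min\{m,X\}$, while the welfare of $A_t$ is at most $m/2+\eps\sum_{j\in A_t}Z_j$. Averaging over the instances gives
\begin{equation}\label{eq:bayes}
R_T\ge\eps\Bigl(T\,\E\min\{m,X\}-p\sum_j\E_j^1[N_j]\Bigr).
\end{equation}
For nonnegative integers $X$, we have $(X-m)_+\le X(X-1)/(2m)$. Indeed, if $X\ge m$, then $X(X-1)-2m(X-m)=(X-m)^2+m^2-X\ge0$. It follows that
\[
\E\min\{m,X\}\ge Kp-\frac{(Kp)^2}{2m}=\frac78\cdot\frac m4.
\]
Since $\Prob[Z_j=0]\ge7/8$, we have $\sum_j\E_j^0[N_j]\le\frac87mT\le\frac47KT$ and $\sum_j\E_j^0[O_j]\le\frac87N$. Applying \eqref{eq:pinsker} to $f=N_j/T$ conditionally on $(Z_k)_{k\ne j}$, and then using Jensen's inequality, yields
\[
\E_j^1[N_j]\le\E_j^0[N_j]+T\eps\sqrt{2\E_j^0[O_j]}.
\]
By the Cauchy--Schwarz inequality,
\[
p\sum_j\E_j^1[N_j]\le pKT\Bigl(\frac47+\frac1{10}\sqrt{\frac{16}7}\Bigr)\le0.725\cdot\frac{mT}4.
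\]
Substituting these bounds into \eqref{eq:bayes} gives $R_T\ge0.15\,\eps mT/4\ge\eps mT/27$, which is \eqref{eq:general}.

Every mechanism observes at most $mT$ entries, so taking $N=mT$ proves the first part of the theorem.

For the second part, consider a separated mechanism and fix $\mu\in[1/2,1]^K$. Let $W$ be a set of $m$ advertisers, and take values equal to $1$ on $W$ and $0$ elsewhere. Each display outside $W$ then costs at least $1/2$, so $\E\sum_t|Q_t\setminus W|\le2R_T$. The law of the marked sets does not depend on the bids. We can therefore add this inequality for two disjoint choices of $W$ and obtain $\E\sum_t|Q_t|\le4R_T$. Thus \eqref{eq:general} holds with $N=\max\{K,4R_T\}$. If $N=K$, then $R_T\ge mT/270\ge K^{1/3}(mT)^{2/3}/270$. Otherwise $R_T^{3/2}\ge mT\sqrt K/540$, which implies the same bound because $540^{2/3}<270$. \qed

\end{document}
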